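# The Limit of Potential Functions for Threshold Saturation: A Dichotomy for Smooth Extended Spatially Coupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of a conventional scalar spatially coupled (SC) system is located by one integral along its extrinsic information transfer (EXIT) curve. Takeuchi proposed such an integral for extended SC systems, whose node updates are multivariate. This paper determines when a description of this kind can be exact. We fix two smooth updates with positive partial derivatives, couple them with a uniform window, and let the decoder's EXIT curve range over smooth increasing functions. If each update is multi-affine after a scalar change of variable, one integral suffices. In every other case no finite number does. Given any $k$ continuous functionals of a certain initial arc, we construct two curves that share these $k$ values and coincide beyond the arc, yet lie on opposite sides of the threshold with a margin of order $k^{-6}$. The result is applied to EXIT models of bit-interleaved coded modulation with iterative decoding (BICM-ID).

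## I. Introduction

Threshold saturation was established for low-density parity-check (LDPC) codes by Kudekar, Richardson, and Urbanke [1]. For coupled scalar recursions, the threshold can be read from a potential function, namely a signed area in the EXIT chart of the uncoupled system [2], [3]. Takeuchi [4] introduced a larger class of SC systems and proposed a generalized potential for it. We ask how much of this class can be described exactly by any potential, or by any finite collection of potentials.

With $L$ sections, coupling width $W$, and $\mathcal W=\{0,\dots,W-1\}$, the density-evolution (DE) equations are

$$u_l(i+1)=\frac1{W^{d}}\sum_{\boldsymbol w\in\mathcal W^{d}}f\bigl(z_{l+w_1}(i),\dots,z_{l+w_d}(i)\bigr),\qquad 0\le l<L,\tag{1}$$

$$z_l(i)=g\Bigl(\frac1{W^{\tilde d}}\sum_{\boldsymbol w\in\mathcal W^{\tilde d}}\psi\bigl(u_{l-w_1}(i),\dots,u_{l-w_{\tilde d}}(i)\bigr)\Bigr),\qquad W-1\le l<L.\tag{2}$$

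These are the equations of [4] with $\varphi(v_1,\dots,v_d)=f(g(v_1),\dots,g(v_d))$. We fix the updates $f,\psi$ and vary the curve $g$, as one does when choosing a code for a given demodulator.

Write $f_0(z)=f(z,\dots,z)$, $\psi_0(u)=\psi(u,\dots,u)$, and $\Gamma=\psi_0\circ f_0$. Throughout, *smooth* means $C^\infty$. We assume that $f$ on $[0,1]^d$ and $\psi$ on $[f_0(0),f_0(1)]^{\tilde d}$ are smooth, with positive first partial derivatives. Symmetrizing them does not change the DE equations, so we take them to be symmetric. A *curve* is a smooth function $g:\mathbb R\to(0,1)$ with $g'>0$.

Let $z_{\rm opt}$ be the largest fixed point (FP) of $g\circ\Gamma$. As in [4], we start from $u_l(0)=f_0(0)$ and hold $z_l(i)=z_{\rm opt}$ outside the range in (2). Then $z_l(i)$ is nondecreasing in $i$, with limit $z_l(\infty)\le z_{\rm opt}$. Put

$$e(W)=\sup_{L\ge W}\max_l\{z_{\rm opt}-z_l(\infty)\}.$$

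The curve *saturates* if $e(W)\to0$ as $W\to\infty$, and it *stalls* if $\liminf e(W)>0$.

Define increasing functions $h$ and $\tilde h$, up to affine maps, by

$$\frac{h''(z)}{h'(z)}=\frac{\partial_1^2f}{\partial_1f}(z,\dots,z),\qquad \frac{\tilde h''(u)}{\tilde h'(u)}=\frac{\partial_1^2\psi}{\partial_1\psi}(u,\dots,u).\tag{3}$$

In this notation the potential of [4] is

$$V(u)=\int\{u-f_0(z)\}\,\frac{\tilde h'(u)h'(z)}{f_0'(z)}\,\mathrm du,\qquad z=g(\psi_0(u)),\tag{4}$$

and the proposed test is whether the largest FP is its unique minimizer.

To cover other possible formulas, fix a *cut* $v_*\in(\Gamma(0),\Gamma(1))$. A *$k$-number summary* is a map $\mathsf S$ from curves to $\mathbb R^k$ that depends only on the restriction of $g$ to $(-\infty,v_*]$. We require only that it be continuous under uniform convergence of $g$ and of each of its derivatives. It may depend on $f$ and $\psi$ in any way.

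For example, consider a potential $\int\Lambda(v,g,g',\dots,g^{(r)})\,\mathrm dv$ with continuous $\Lambda$. Whether a point beyond the cut is its unique minimizer depends on the initial arc through one number: the value at the cut minus the minimum up to the cut. Finitely many potentials, or potentials containing inner integrals, likewise give finite summaries.

For $\delta>0$, two curves $g_+,g_-$ form a *$\delta$-conflict* for $\mathsf S$ if:

- (a) $\mathsf S(g_+)=\mathsf S(g_-)$, and $g_+=g_-$ on $[v_*,\infty)$;
- (b) they have a common largest FP, with $\Gamma(z_{\rm opt})>v_*$ and $(g_\pm\circ\Gamma)'(z_{\rm opt})<1$;
- (c) for all $|\tau|\le\delta$, the curve $g_+(\cdot+\tau)$ saturates and $g_-(\cdot+\tau)$ stalls.

A test that sees the summary and all of the curve beyond the cut must misjudge one of these curves, although neither is within a shift $\delta$ of its threshold.

Call $f$ *reducible* if it is a multi-affine polynomial in $h(z_1),\dots,h(z_d)$ for some smooth $h$ with $h'>0$. Such an $h$ necessarily satisfies (3). The same definition applies to $\psi$.

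**Theorem 1.** *Under the assumptions above, the following hold for all $d,\tilde d\ge1$.*

1. *Suppose that $f$ and $\psi$ are reducible, and let*
$$U(z)=\int_0^z\bigl\{h(s)-h(g(\Gamma(s)))\bigr\}\,\mathrm d\tilde h(f_0(s)).\tag{5}$$
*The curve $g$ saturates if $z_{\rm opt}$ is the unique minimizer of $U$, and stalls if it is not a minimizer. At every cut, some one-number summary has no conflict.*

2. *Suppose that $f$ or $\psi$ is not reducible. Then there are a cut $v_*$ and a constant $c>0$ such that, for every $k\ge1$, every $k$-number summary at $v_*$ has a $ck^{-6}$-conflict.*

Part 1 follows from [2], because a reducible system is a conventional one in other coordinates. Part 2 is the contribution of this paper. It shows that exact potentials valid for all curves exist *only* for those systems. Elsewhere, (4) cannot be made exact by changing its weight, by adding higher derivatives, or by using off-diagonal values of the updates. Moreover, the worst-case error of a refined test cannot decay exponentially in the number of integrals it uses.

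Reducibility is restrictive for $d\ge2$. By Lemma 3 below, it holds exactly when $\partial_1^2f/\partial_1f$ depends on $z_1$ alone. The polynomial $z_1+z_2+(z_1+z_2)^2$ already fails this test.

Potentials have also been constructed for vector recursions [5] and for density-valued recursions [6]; see [7] for a recent survey. Andriyanova and Graell i Amat [8] study when a polynomial vector recursion has a potential of a prescribed algebraic form. We know of no earlier lower bound that applies to tests of every form. Theorem 1 does not exclude one-sided tests or tests for special families of curves. We do not claim that the exponent 6 is optimal, and we assume more smoothness than the two derivatives in [4].

The proof borrows three ideas. Step-shaped EXIT curves, and the recovery of a curve from a spatial profile, appear in [3]. Counting the real numbers that must cross a cut goes back to Abelson [9]. The use of the Borsuk–Ulam theorem against continuous summaries follows DeVore, Howard, and Micchelli [10]. We do not use the gradient expansion or the theorems of [4].

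Section II applies Theorem 1 to BICM-ID, and Section III proves it.

## II. Application

### A. Spatially Coupled BICM-ID

The EXIT model of SC BICM-ID with $Q$ bits per symbol has $d=Q-1$, $\tilde d=1$, and $\psi(u)=u$ [4]. Here $g$ is the EXIT curve of the decoder. The value $f(z_1,\dots,z_d)$ is the information that the demodulator provides about one bit when the other bits are observed through extrinsic channels of capacities $z_1,\dots,z_d$.

For erasure extrinsic channels [11], $f$ is an average over independent erasure patterns, and is therefore multi-affine. Assume that its partial derivatives are positive and that $g$ is smoothed as in [4]. Part 1 then applies with $h$ and $\tilde h$ equal to the identity, and $U$ is the ordinary signed area. Thus the threshold of this model is the area-balance point. In the example of [4], that point is reported as 5.29 dB, while (4) gives about 5.76 dB.

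### B. EXIT Chart Analysis with Other Extrinsic Channels

For one simple mapper, the erasure model is the only reducible one. Let the extrinsic channels be binary memoryless symmetric channels $\mathsf c_z$ of capacity $z\in(0,1)$. Let the mapper send the parity of $Q\ge3$ bits over a binary-input Gaussian channel.

Write $T_r(z)=\mathbb E\tanh^{2r}(Y/2)$, where $Y$ is the log-likelihood ratio of $\mathsf c_z$. Let $T_r^{\rm ch}>0$ be the same moment for the communication channel. The tanh rule and the entropy series [12] give

$$z=\sum_{r\ge1}\alpha_rT_r(z),\qquad f(z_1,\dots,z_d)=\sum_{r\ge1}\alpha_rT_r^{\rm ch}\prod_{j=1}^dT_r(z_j),\tag{6}$$

where $\alpha_r=1/\{2r(2r-1)\ln2\}$ and $\sum_r\alpha_r=1$.

**Proposition 1.** *Suppose that $f$ in (6) is smooth with positive partial derivatives on $(0,1)^d$. Then $f$ is reducible on $J^d$ for every compact interval $J\subset(0,1)$ if and only if every $\mathsf c_z$ is an erasure channel.*

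*Proof.* For erasure channels $T_r(z)=z$, so $f$ is multi-affine.

Conversely, fix $z^\circ\in(0,1)$ and set $z_3=\dots=z_d=z^\circ$. Then (6) is an inner product $\langle T(z_1),T(z_2)\rangle$ with positive weights. If $f$ is reducible on $J^d$ and $z^\circ\in J$, taking differences in both arguments gives

$$\langle T(z_1)-T(z^\circ),\,T(z_2)-T(z^\circ)\rangle=C\{h(z_1)-h(z^\circ)\}\{h(z_2)-h(z^\circ)\}.$$

This Gram kernel has rank at most one. As $J$ is arbitrary, all the points $T(z)$ lie on one line. By (6), $(T_1,T_2)$ tends to $(0,0)$ as $z\to0$ and to $(1,1)$ as $z\to1$. Hence $T_1=T_2$, which forces $|\tanh(Y/2)|\in\{0,1\}$ almost surely. ∎

Gaussian extrinsic channels satisfy the hypothesis. For them, $f$ is the integral of a bounded function against Gaussian densities with smooth parameters. Each $T_r$ is nondecreasing, and $T_1$, which is one minus the minimum mean-square error, has positive derivative. So part 2 applies to the Gaussian model of this mapper, with $[0,1]$ replaced by some interval $J$.

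## III. Proof of Theorem 1

### A. Sketch

Every staircase-shaped spatial profile is stationary for a suitable step-shaped curve. We compute how the threshold of that curve responds to a small change in its initial arc. The response may have a kink, whose location is controlled by the rest of the curve. If it does, moving the kink produces arbitrarily many independent responses. If it never does, both updates are reducible.

For a probability measure $\mu$ on $[0,1]$, define

$$F[\mu]=\int f\,\mathrm d\mu^{\otimes d},\qquad F[\mu;z]=d\int f(z,\cdot)\,\mathrm d\mu^{\otimes(d-1)}.$$

Primes denote derivatives in $z$, so $F'[\mu;z]>0$. Define $\Psi[\nu]$ and $\Psi[\nu;u]$ from $\psi$ in the same way.

Given a profile $Z:\mathbb R\to[0,1]$, let $\mu_y$ be the law of $Z$ at a uniform point of $[y-1,y]$, and put $u(y)=F[\mu_y]$. Let $\nu_x$ be the law of $u$ at a uniform point of $[x,x+1]$, and put

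$$v(x)=\mathfrak L[Z](x)=\Psi[\nu_x].$$

The operator $\mathfrak L$ is order preserving and Lipschitz in the supremum norm. It maps nondecreasing profiles to nondecreasing functions. Differentiation gives

$$u'(y)=F[\mu_y;Z(y)]-F[\mu_y;Z(y-1)]\quad\text{a.e.},\tag{7}$$

$$v'(x)=\Psi[\nu_x;u(x+1)]-\Psi[\nu_x;u(x)]=\int_x^{x+1}\Psi'[\nu_x;u(y)]\,u'(y)\,\mathrm dy.\tag{8}$$

In particular, $u$, $v$, and $v'$ are Lipschitz.

On the sections in (2), the DE equations read $z_l(i+1)=g(\mathfrak L_W[z(i)]_l)$. The operator $\mathfrak L_W$ is order preserving, commutes with reflection, and uses only sections at distance less than $W$. Sampling a monotone profile changes it by $O(1/W)$ in $L^1$. Hence, uniformly in monotone $Z$, in $a\in\mathbb R$, and in $l$,

$$\mathfrak L_W[Z(a\pm\cdot/W)]_l=\mathfrak L[Z](a\pm l/W)+O(1/W).\tag{9}$$

A *staircase* is a profile

$$Z(x)=p+\sum_{j=1}^n(p_j-p_{j-1})\mathbf 1\{x\ge x_j\},$$

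where $n\ge1$, $0<p=p_0<\dots<p_n<1$, and $0<x_{j+1}-x_j<1$. We translate it so that $x_1=0$. For $y\in[x_j,x_j+1]$ put

$$a_j(y)=\Psi'[\nu_{x_j};u(y)],\qquad b_j(y)=F[\mu_y;p_j]-F[\mu_y;p_{j-1}],$$

and let both vanish elsewhere. Set $P_{jm}=\int a_jb_m\,\mathrm dy$. By (7) and (8),

$$u'=\sum_mb_m,\qquad v'(x_j)=\sum_mP_{jm}.$$

We have $P_{jm}>0$ when $|j-m|=1$. The Markov chain with these transition rates therefore has a unique stationary probability vector $\lambda$, which is positive. With $\Xi=\sum_j\lambda_ja_j$, its balance equations are

$$\lambda_jv'(x_j)=\int\Xi(y)b_j(y)\,\mathrm dy.\tag{10}$$

Let $\underline u=f_0(p)$, which is the value of $u$ on $(-\infty,0]$. For $0\le t\le1$ define

$$N(t)=\int_0^tF'[\mu_y;p]\,\Xi(y)\,\mathrm dy,\qquad D(t)=v'(t-1)=\Psi[\nu_{t-1};u(t)]-\Psi[\nu_{t-1};\underline u].$$

Both are continuous, and positive for $t>0$. Suppose that $n\ge2$. At $t=x_2$, the function $\Xi$ jumps by $\lambda_2a_2(x_2)$ and $u'$ jumps by $b_2(x_2)$. Thus $(N/D)'$ jumps by $\kappa/D(x_2)^2$, where

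$$\kappa=D(x_2)\,F'[\mu_{x_2};p]\,\lambda_2a_2(x_2)-N(x_2)\,\Psi'[\nu_{x_2-1};u(x_2)]\,b_2(x_2).\tag{11}$$

We call $\kappa$ the *kink*. It is continuous in the positions of the steps.

**Theorem 2.** *If some staircase has a nonzero kink, then the conclusion of part 2 of Theorem 1 holds.*

**Theorem 3.** *If every staircase with at least two steps has zero kink, then $f$ and $\psi$ are reducible.*

Together these theorems give part 2. They are proved in Sections III-B and III-C. Part 1 is proved in Section III-D.

### B. Proof of Theorem 2

Take a staircase with $\kappa\ne0$. By continuity we may assume that no two positions differ by exactly 1. Let $x_2=\sigma$ vary over a compact interval $I$ centered at its original value, with all other data fixed. Choose $I$ so short that each profile is a staircase with these two properties.

Put $\vartheta(\sigma)=v(\sigma-1)$ and $\theta_j=v(x_j)$, where $v$ depends on $\sigma$. After shortening $I$ again, there is a cut $v_*$ such that

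$$\Gamma(p)<\vartheta(\sigma)<v_*<\theta_1\le\theta_n<\Gamma(p_n)\qquad(\sigma\in I).\tag{12}$$

Define the response $\ell_\sigma$ and a linear functional $R_\sigma$ by

$$\ell_\sigma(v(t-1))=\frac{N(t)}{D(t)},\qquad R_\sigma[\chi]=\int_{\Gamma(p)}^{v_*}\chi(\theta)\ell_\sigma(\theta)\,\mathrm d\theta.$$

Let $\mathcal X$ consist of the smooth functions $\chi:\mathbb R\to[0,1]$ that satisfy $-1\le\chi'\le0$, are constant on $(-\infty,\Gamma(p)]$, and vanish on $[v_*,\infty)$. Fix a smooth nondecreasing $H$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\chi\in\mathcal X$ and $0\le s\le\sup_\sigma R_\sigma[1]$, consider

$$g(\theta)=p-\epsilon\chi(\theta)+\sum_{j=1}^n(p_j-p_{j-1})\,H\Bigl(\frac{\theta-\theta_j+\epsilon s}{\epsilon^2}\Bigr)+\frac{\epsilon^2}{1+e^{-\theta}}.\tag{13}$$

For small $\epsilon>0$ this is a curve, and its restriction to $(-\infty,v_*]$ depends on neither $\sigma$ nor $s$.

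**Lemma 1.** *There are $C_0,\epsilon_0>0$, independent of $\sigma,\chi,s$, such that the following holds for $0<\epsilon\le\epsilon_0$ and $|\tau|\le\epsilon^2$. The curve $g(\cdot+\tau)$ saturates if $s\ge R_\sigma[\chi]+C_0\epsilon$, and stalls if $s\le R_\sigma[\chi]-C_0\epsilon$. The largest FP of $g$ satisfies the inequalities in (b).*

*Proof.* Write $R=R_\sigma[\chi]$. All estimates are uniform in $\sigma,\chi,s$.

*An almost stationary profile.* Put

$$r_j=\int a_j(y)F'[\mu_y;p]\int_{y-1}^y\chi(v(x))\,\mathrm dx\,\mathrm dy.$$

We have $\chi(v(x))=0$ for $x\ge0$ and $\Xi(y)=0$ for $y<0$. Fubini's theorem therefore gives

$$\sum_j\lambda_jr_j=\int_0^1\chi(v(t-1))N(t)\,\mathrm dt=R.$$

The range of the generator of the Markov chain is the orthogonal complement of $\lambda$. Hence there is a uniformly bounded vector $\xi$, with $\xi_1=0$, such that

$$\sum_mP_{jm}(\xi_j-\xi_m)=r_j-R\qquad(1\le j\le n).$$

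Define the nondecreasing profile

$$\hat Z(x)=p-\epsilon\chi(v(x))+\sum_j(p_j-p_{j-1})\mathbf 1\{x\ge x_j+\epsilon\xi_j\},$$

and let $\hat u,\hat v$ be its associated functions.

On each unit interval, $\hat Z-Z$ has $L^1$ norm $O(\epsilon)$. Since the mixed second derivatives of $f$ are bounded,

$$\hat u(y)-u(y)=\int_{y-1}^y\bigl\{F[\mu_y;\hat Z(x)]-F[\mu_y;Z(x)]\bigr\}\,\mathrm dx+O(\epsilon^2).$$

This is $O(\epsilon)$ for every $y$. Outside $O(\epsilon)$-neighborhoods of the points $x_m$ and $x_m+1$, it equals

$$-\epsilon\sum_m\xi_mb_m(y)-\epsilon F'[\mu_y;p]\int_{y-1}^y\chi(v(x))\,\mathrm dx+O(\epsilon^2).$$

Taylor's formula for $\psi$ gives

$$\hat v(x)-v(x)=\int_x^{x+1}\Psi'[\nu_x;u(y)]\{\hat u(y)-u(y)\}\,\mathrm dy+O(\epsilon^2).$$

Take $x=x_j+\epsilon\xi_j$. Replacing $x$ by $x_j$ in this integral costs $O(\epsilon^2)$, and so do the exceptional neighborhoods. Because $v'$ is Lipschitz, we obtain

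$$\hat v(x_j+\epsilon\xi_j)=\theta_j+\epsilon\Bigl\{\sum_mP_{jm}(\xi_j-\xi_m)-r_j\Bigr\}+O(\epsilon^2)=\theta_j-\epsilon R+O(\epsilon^2).\tag{14}$$

*Comparison profiles.* Let $Z^\pm=\hat Z\pm C_1\epsilon^2$ and $v^\pm=\mathfrak L[Z^\pm]$. Once $C_1\epsilon\le1$, we have $|v^\pm\pm2\epsilon^2-v|\le C\epsilon$, with $C$ independent of $C_1$. Choose $C_1=C+1$. We claim that, for large $C_0$ and all $x$,

$$g(v^-(x)-2\epsilon^2)\ge Z^-(x)\quad\text{if }s\ge R+C_0\epsilon,\tag{15}$$

$$g(v^+(x)+2\epsilon^2)\le Z^+(x)\quad\text{if }s\le R-C_0\epsilon.\tag{16}$$

The margin $C_1\epsilon^2$ absorbs both the change in the argument of $\epsilon\chi$ and the last term of (13). For the remaining terms, use (14) and the monotonicity of $v^\pm$. In (15), the argument of the $j$th copy of $H$ is at least $C_0-O(1)\ge1$ whenever $x\ge x_j+\epsilon\xi_j$. In (16), it is at most $-C_0+O(1)\le0$ whenever $x<x_j+\epsilon\xi_j$. This proves the claim.

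By (12), for $z\in[p_n-C_1\epsilon^2,1]$ the value $g(\Gamma(z)+\tau)$ is $p_n$ plus the last term of (13). This map is a contraction of that interval. Its FP is $z_{\rm opt}\in(p_n,p_n+\epsilon^2)$, which also gives the inequalities in (b).

*Saturation.* Assume (15). By (9) and the Lipschitz continuity of $v^-$, there is $\eta>0$ such that, for all large $W$ and all $a$,

$$z_l(i)\ge Z^-(l/W-a)\ \text{ for all }l\quad\Longrightarrow\quad z_l(i+1)\ge Z^-(l/W-a+\eta)\ \text{ for all }l.$$

At boundary sections this holds because $z_{\rm opt}\ge\sup Z^-$. The premise holds for $i=0$ and $a=L/W+1$, since $Z^-(x)<\inf g$ for $x\le-1$.

After finitely many iterations, every section therefore has $z_l\ge p_n-C_1\epsilon^2$. Comparison with the uncoupled contraction gives $z_l(\infty)=z_{\rm opt}$. Thus $e(W)=0$ for all large $W$.

*Stalling.* Assume (16). Put $a=x_n+1$, take $L\ge(2a+5)W$, and define

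$$\bar z_l=\max\bigl\{Z^+(a+1-l/W),\ Z^+(a+(l-L)/W)\bigr\}.$$

At boundary sections $\bar z_l\ge z_{\rm opt}$. At the other sections, (16) gives $z_l(0)=g(\Gamma(0)+\tau)\le\bar z_l$.

Both profiles in the maximum equal $\inf Z^+$ on a common interval of length at least $2W$. So, on the sections used by any single update, $\bar z$ coincides with one of the two. For large $W$, (9) and (16) give $g(\mathfrak L_W[\bar z]_l+\tau)\le\bar z_l$.

By induction, $z_l(i)\le\bar z_l$ for all $i$. Hence $z_l(\infty)\le p+C_1\epsilon^2$ on all but $O(W)$ sections of the chain, whereas $z_{\rm opt}>p_n$. ∎

The iteration bounds in this proof depend on $L$ and $W$ only through $L/W$. The two outcomes therefore persist when the limits are taken in the order used in [4].

The next lemma turns a moving kink into many independent responses. Let $\Omega_k=\{\omega\in\mathbb R^{k+1}:\|\omega\|_\infty=1\}$.

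**Lemma 2.** *There are $\chi_0\in\mathcal X$ and $c_1>0$ with the following property. For every $k\ge1$ there are smooth compactly supported functions $\beta_\omega$, linear in $\omega$, such that for all $\omega\in\Omega_k$,*

$$\chi_0+\beta_\omega\in\mathcal X,\qquad \max_{\sigma\in I}|R_\sigma[\beta_\omega]|\ge c_1k^{-3}.$$

*Proof.* The function $u(y)$ is continuous and piecewise polynomial in $(y,\sigma)$, with breaks at $y=x_j$ and $y=x_j+1$. The order of these points is constant over $I$. Hence $P$ and $\lambda$ are smooth in $\sigma$. The functions $v(t-1)$, $N(t)$, and $D(t)$ are continuous in $(t,\sigma)\in I^2$, and smooth on each closed triangle $t\le\sigma$ and $t\ge\sigma$.

For $t\le\sigma$, the value $v(t-1)$ does not depend on $\sigma$. Thus $\vartheta'(\sigma)=D(\sigma)>0$.

Near the graph $\theta=\vartheta(\sigma)$, the response $\ell_\sigma(\theta)$ is consequently continuous, and smooth up to the graph on each side. As $\theta$ crosses the graph upward, $\partial_\theta\ell$ jumps by $\kappa/D(\sigma)^3$. The derivative along the graph does not jump, so $\partial_\sigma\ell$ jumps by $-\kappa/D(\sigma)^2$.

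Let $I'$ be a short closed interval in the interior of $I$, and put $\Theta=\vartheta(I')$. For smooth $\beta$ supported in $\Theta$ and $\sigma\in I'$, Leibniz's rule gives

$$\frac{\mathrm d^2}{\mathrm d\sigma^2}R_\sigma[\beta]=\frac{\kappa}{D(\sigma)}\,\beta(\vartheta(\sigma))+\int_\Theta\beta\,\partial_\sigma^2\ell\,\mathrm d\theta,\tag{17}$$

where $\partial_\sigma^2\ell$ is the bounded piecewise derivative. Let $2c_0=\min_I|\kappa/D(\sigma)|>0$. Fix $I'$ so short that $|\Theta|\le1$ and the integral in (17) has modulus at most $c_0\|\beta\|_\infty$.

Choose $\chi_0\in\mathcal X$ with $\chi_0'=-1/2$ on $\Theta$. Choose a smooth $B$ supported in $(0,1)$, with $0\le B\le1/8$, $|B'|\le1/2$, and $B=1/8$ on $[1/3,2/3]$. With $\eta=|\Theta|/(k+1)$, define

$$\beta_\omega(\theta)=\eta\sum_{j=0}^k\omega_jB\Bigl(\frac{\theta-\min\Theta}{\eta}-j\Bigr).$$

The bumps have disjoint supports in $\Theta$ and $|\beta_\omega'|\le1/2$. Hence $\chi_0+\beta_\omega\in\mathcal X$.

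Some $|\omega_j|$ equals 1, so $|\beta_\omega|=\|\beta_\omega\|_\infty=\eta/8$ on an interval of length $\eta/3$. By (17), the second derivative of $R_\sigma[\beta_\omega]$ has constant sign and modulus at least $c_0\eta/8$ on a $\sigma$-interval of length at least $\eta/(3\max\vartheta')$. A second difference across this interval shows that $\max_\sigma|R_\sigma[\beta_\omega]|$ is at least a constant times $\eta^3$. ∎

*Proof of Theorem 2.* Let $\mathsf S$ be a $k$-number summary at $v_*$. Put

$$\epsilon=\min\{\epsilon_0,\,c_1/C_0\}\,k^{-3}.$$

The summary of the curve (13) with $\chi=\chi_0+\beta_\omega$ is independent of $\sigma$ and $s$. It defines a continuous map $\Omega_k\to\mathbb R^k$. By the Borsuk–Ulam theorem, this map takes the same value at some pair $\pm\omega$.

By Lemma 2, after possibly replacing $\omega$ by $-\omega$, there is $\sigma$ with $R_\sigma[\beta_\omega]\ge C_0\epsilon$. Use this $\sigma$ and $s=R_\sigma[\chi_0]$ in (13). Let $g_+$ correspond to $\chi_0-\beta_\omega$ and $g_-$ to $\chi_0+\beta_\omega$. These curves have the same summary and agree beyond the cut. By Lemma 1 they form an $\epsilon^2$-conflict, and $\epsilon^2=ck^{-6}$ with $c$ independent of $k$ and $\mathsf S$. ∎

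### C. Proof of Theorem 3

We first show that reducibility need only be checked in the smallest argument.

**Lemma 3.** *Suppose that $\partial_1^2f/\partial_1f$ depends only on $z_1$ on the set where $z_1=\min_jz_j$. Then $f$ is reducible. The same holds for $\psi$.*

*Proof.* Use $h(z_j)$ from (3) as the new coordinates. Then $\partial_1^2f=0$ on $\mathcal C=\{z_1\le\dots\le z_d\}$.

Suppose inductively that $\partial_{j-1}^2f=0$ on $\mathcal C$. Then $\partial_j^2f$ is affine in $z_{j-1}$ on $\mathcal C$. By symmetry, $\partial_j^2f$ vanishes on the region obtained from $\mathcal C$ by exchanging $z_{j-1}$ and $z_j$. By smoothness, both $\partial_j^2f$ and $\partial_{j-1}\partial_j^2f$ vanish on the common wall $z_{j-1}=z_j$.

From any point of $\mathcal C$ we can reach that wall, within $\mathcal C$, by raising $z_{j-1}$. Therefore $\partial_j^2f=0$ on $\mathcal C$. By induction and symmetry, $f$ is affine in each new coordinate. ∎

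From now on, assume that all kinks vanish. For a staircase, define

$$M(t)=\frac{D(t)}{\Psi'[\nu_{t-1};\underline u]},\qquad A=F'[\delta_p;p],$$

where $\delta_p$ is the point mass at $p$. The value $M(t)$ depends only on the staircase to the left of $t$. Since $\nu_{t-1}$ has derivative $\delta_{u(t)}-\delta_{\underline u}$,

$$M'(t)=\frac{\Psi'[\nu_{t-1};u(t)]}{\Psi'[\nu_{t-1};\underline u]}\,u'(t)+K_p(\nu_{t-1},u(t)),\tag{18}$$

where $K_p$ is jointly continuous, with the weak topology on measures.

**Lemma 4.** *For every staircase and every $t\in(0,1)$ that is not a step position,*

$$F'[\mu_t;p]\,\Xi(t)=\frac{A\lambda_1a_1(0)}{b_1(0)}\,M'(t).\tag{19}$$

*Proof.* Fix $t\in(0,1)$. Insert a step from $p-\epsilon$ to $p$ at position $t-1$. Give it index 0, keep the original coordinates, and mark the new quantities by $\epsilon$.

As $\epsilon\downarrow0$, uniformly on $[t-1,t]$,

$$b_0^\epsilon(y)/\epsilon\to F'[\mu_y;p],\qquad a_0^\epsilon(y)\to\Psi'[\nu_{t-1};u(y)].$$

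Also $(v^\epsilon)'(t-1)\to D(t)>0$. Equation (10) at index 0 gives $\lambda_0^\epsilon=O(\epsilon)$. Every limit point of the other weights then solves the original balance equations, so those weights converge to $\lambda$. Using (10) again,

$$\lambda_0^\epsilon/\epsilon\to N(t)/D(t).$$

The second step of the new staircase lies at 0. Put $\tilde A=\Psi'[\delta_{\underline u};\underline u]$. The values of $N$ and $D$ that enter its kink are, respectively,

$$\int_{t-1}^0F'[\mu_y^\epsilon;p-\epsilon]\,\lambda_0^\epsilon a_0^\epsilon(y)\,\mathrm dy=\epsilon(1-t)A\frac{N(t)}{M(t)}+o(\epsilon),$$

$$\int_{t-1}^0\Psi'[\nu_{-1}^\epsilon;u^\epsilon(y)]\,b_0^\epsilon(y)\,\mathrm dy=\epsilon(1-t)A\tilde A+o(\epsilon).$$

Substitution into (11) yields

$$0=\kappa^\epsilon=\epsilon(1-t)A\tilde A\Bigl\{A\lambda_1a_1(0)-b_1(0)\frac{N(t)}{M(t)}\Bigr\}+o(\epsilon).$$

Thus $b_1(0)N(t)=A\lambda_1a_1(0)M(t)$ on $(0,1)$. Differentiating proves (19). ∎

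We will use polarization in the following form. Let $G$ be continuous and symmetric on $J^m$, where $J$ is a compact interval. If $\int G\,\mathrm d\mu^{\otimes m}=0$ for a weakly dense set of probability measures on $J$, then $G=0$. Indeed, the identity extends by continuity and homogeneity to $\mu=\sum_{j=1}^mt_j\delta_{w_j}$ with $t_j\ge0$. The coefficient of $t_1\cdots t_m$ is $m!\,G(w_1,\dots,w_m)$.

**Lemma 5.** *The update $f$ is reducible.*

*Proof.* We may assume $d\ge2$. Fix $0<p<q<1$ and consider staircases with $p_0=p$ and $p_1=q$. Define

$$\rho(\mu)=\frac{F[\mu;q]-F[\mu;p]}{F'[\mu;p]}.$$

Insert (19) into (10) at $j=1$. We have $b_1(0)/A=\rho(\delta_p)$, $v'(0)=a_1(0)M(1)$, and $M(0)=0$. It follows that

$$\int_0^1\{\rho(\mu_t)-\rho(\delta_p)\}\,M'(t)\,\mathrm dt=0.\tag{20}$$

The stationary weights no longer appear.

Take such a staircase with $x_n<1$. Add a step at $1-\eta$, up to a fixed level $p_{n+1}\in(p_n,1)$. The two integrands in (20) agree for $t<1-\eta$. On $[1-\eta,1]$, for both staircases, $(\mu_t,\nu_{t-1},u(t))$ tends uniformly to the original $(\mu_1,\nu_0,u(1))$ as $\eta\downarrow0$.

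Subtract the two identities, divide by $\eta$, and use (7) and (18). In the limit,

$$\{\rho(\mu_1)-\rho(\delta_p)\}\,\frac{\Psi'[\nu_0;u(1)]}{\Psi'[\nu_0;\underline u]}\,\bigl\{F[\mu_1;p_{n+1}]-F[\mu_1;p_n]\bigr\}=0.$$

The last two factors are positive, so $\rho(\mu_1)=\rho(\delta_p)$.

Here $\mu_1$ can be any finitely supported probability measure on $[q,1)$ with an atom at $q$. By polarization,

$$\frac{f(q,\boldsymbol w)-f(p,\boldsymbol w)}{\partial_1f(p,\boldsymbol w)}$$

is independent of $\boldsymbol w\in[q,1]^{d-1}$. Expand it to second order as $q\downarrow p$. We find that $(\partial_1^2f/\partial_1f)(p,\boldsymbol w)$ is independent of $\boldsymbol w\in(p,1]^{d-1}$. Continuity and Lemma 3 finish the proof. ∎

**Lemma 6.** *The update $\psi$ is reducible.*

*Proof.* We may assume $\tilde d\ge2$. Again fix $p_0=p$ and $p_1=q$. For small $t>0$, only the first step contributes to $\Xi(t)$. Equation (19) becomes

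$$\frac{\Psi'[\nu_0;u(t)]}{\Psi'[\nu_0;\underline u]}=\frac{A\,M'(t)}{b_1(0)F'[\mu_t;p]}.$$

For such $t$, both $u(t)$ and the right side depend only on $p,q,t$. Differentiate at $t=0+$, where $u'(0+)=b_1(0)>0$. This shows that $\Psi''[\nu_0;\underline u]/\Psi'[\nu_0;\underline u]$ equals a number $\gamma$ that depends only on $p,q$. Equivalently,

$$\int G\,\mathrm d\nu_0^{\otimes(\tilde d-1)}=0,\qquad G=\partial_1^2\psi(\underline u,\cdot)-\gamma\,\partial_1\psi(\underline u,\cdot).\tag{21}$$

It remains to show that enough measures occur as $\nu_0$. By $L^1$ approximation with staircases, (21) holds for every profile that equals $p$ on $(-\infty,0)$ and whose restriction to $[0,1]$ lies in

$$\mathcal O=\{Z\in C^1[0,1]:\ Z'>0,\ q<Z<1\}.$$

On this open set consider the map $Z\mapsto u'\in C^1[0,1]$ given by

$$u'(y)=F[\mu_y;Z(y)]-F[\mu_y;p],\qquad \mu_y=(1-y)\delta_p+\int_0^y\delta_{Z(x)}\,\mathrm dx.$$

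It is continuously differentiable, and its derivative has the form

$$\zeta\longmapsto F'[\mu_y;Z(y)]\,\zeta(y)+\int_0^y\mathcal K(y,x)\zeta(x)\,\mathrm dx.$$

The leading coefficient is positive and $C^1$, and the kernel $\mathcal K$ is $C^1$. This Volterra operator of the second kind is invertible on $C^1[0,1]$. By the inverse function theorem, the attainable functions $u$ form an open subset of $\{u\in C^2[0,1]:u(0)=\underline u\}$.

Fix $Z\in\mathcal O$. Then $u'>0$, and $u$ is the quantile function of $\nu_0$. Let $\nu$ be any probability measure with a smooth density on $[\underline u,u(1)]$. As $s\downarrow0$, the quantile function of $(1-s)\nu_0+s\nu$ tends to $u$ in $C^2$. These mixtures are therefore attainable for small $s$, and satisfy (21).

The integral in (21) is a polynomial in $s$, so it also vanishes at $s=1$. Polarization gives $G=0$ on $[\underline u,u(1)]^{\tilde d-1}$. Taking $Z$ close to 1 makes $u(1)$ arbitrarily close to $f_0(1)$. Since $p$ was arbitrary, continuity and Lemma 3 finish the proof. ∎

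Lemmas 5 and 6 prove Theorem 3.

### D. The Reducible Case

Suppose that $f$ and $\psi$ are reducible. The mean of a multi-affine function of independent arguments is its value at their means. Hence $y_l=W^{-1}\sum_{w\in\mathcal W}h(z_{l+w})$ obeys

$$y_l(i+1)=\frac1W\sum_{w\in\mathcal W}\mathsf f\Bigl(\frac1W\sum_{w'\in\mathcal W}\mathsf g\bigl(y_{l+w-w'}(i)\bigr)\Bigr),$$

where $\mathsf f=h\circ g\circ\psi_0\circ\tilde h^{-1}$ and $\mathsf g=\tilde h\circ f_0\circ h^{-1}$. Outer summands at boundary sections are replaced by $h(z_{\rm opt})$, and $y_l(-1)=h(0)$.

In the variable $h(z_{\rm opt})-y$, this is the recursion of [2]. Its potential $\int\{y-\mathsf f(\mathsf g(y))\}\,\mathrm d\mathsf g(y)$ equals (5) at $y=h(z)$. Since $U$ is strictly increasing on $[z_{\rm opt},1]$, all minimizers lie in $[0,z_{\rm opt}]$.

Theorems 1 and 2 of [2] require $\mathsf f$ to be nondecreasing and $C^1$, and $\mathsf g$ to be strictly increasing and $C^2$. In our variables they state that

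$$\liminf_{W\to\infty}\ \inf_L\min_ly_l(\infty)\ge h(\min\operatorname{argmin}U),$$

$$\limsup_{L\to\infty}\ \min_ly_l(\infty)\le h(\max\operatorname{argmin}U)\quad\text{for every }W.$$

These prove the assertions about saturation and stalling.

Finally, let $z_*=\Gamma^{-1}(v_*)$ and define the one-number summary

$$\mathsf S(g)=U(z_*)-\min_{[0,z_*]}U.$$

Suppose that $g_\pm$ form a conflict. Since $g_+$ saturates, $z_{\rm opt}$ minimizes its potential. By (a) and (b), it also minimizes the potential of $g_-$.

Replacing $g_-$ by $g_-(\cdot+\tau)$ with $\tau>0$ adds a strictly decreasing function to that potential. All new minimizers therefore lie in $[z_{\rm opt},1]$. For small $\tau$, condition (b) leaves exactly one FP in this interval. The new potential decreases up to that FP and increases beyond it, so the largest FP is its unique minimizer. Hence $g_-(\cdot+\tau)$ saturates, contradicting (c). This completes the proof of Theorem 1. ∎
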